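# The Value of Unlabelled Data for Trusted Predictions with Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted predictor either commits to a label that it can guarantee, or abstains. We ask whether unlabelled data can make a prediction trustworthy at a point, or in a tiny region, that contains no data at all. We answer this for homogeneous halfspaces in $\mathbb R^d$ with noise-free labels. We require that, for every marginal distribution and every fixed point, a wrong commitment has probability at most a fixed $\delta\le 1/4$. We measure abstention under the Gaussian marginal. With $m\ge d\ge4$ labelled and $u$ unlabelled examples, the optimal abstention rate is

$$\min\left\{1,\ \frac dm+\frac{d^{3/2}}{\sqrt{m(m+u)}}\right\}$$

up to factors polylogarithmic in $m$. Unlabelled data therefore saves a factor of about $\sqrt d$ in labels, in a setting where it saves at most a constant factor for ordinary classification. The saving disappears if all commitments must be correct simultaneously.

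## 1 INTRODUCTION

A small overall error rate says little to the person who receives a particular prediction. Ananthakrishnan, Ben-David, Lechner and Urner [2021] address this through *label coverage sets*. A learner outputs either one label or both, and its output must be valid at given points or on given regions.

One of their findings is that unlabelled data is useful for this task. When a hypothesis class is known to fit well, unlabelled examples inside a region measure its *decisiveness*, that is, how far the empirically good classifiers agree there. They give an example in which this method certifies a region and two other methods do not.

That use of unlabelled data stops working when the region is too small to contain any examples. What remains of decisiveness is the *unanimity rule*: commit at $x$ if all classifiers consistent with the labelled sample agree on $x$. This rule ignores unlabelled data, and it is optimal when errors are forbidden outright [El-Yaniv and Wiener, 2010]. However, the region guarantees of Ananthakrishnan et al. may fail with small probability over the sample. This suggests a question.

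*Can unlabelled examples that fall outside a region help us trust predictions inside it, and how many labels are they worth?*

We answer this for homogeneous halfspaces with noise-free labels. Validity is required under every marginal, and abstention is measured under the standard Gaussian. For $m\ge d\ge 4$ and a fixed failure probability, and ignoring logarithmic factors, our results are as follows.

- **A learner that uses unlabelled data.** We obtain abstention rate $d/m+d^{3/2}/\sqrt{m(m+u)}$ (Theorem 2). The learner uses the unlabelled sample to audit a rule that is bolder than unanimity. The audit applies to every VC class (Theorem 1), but we do not claim that it is computationally efficient.
- **A matching lower bound.** No learner does better, for any $u$ (Theorem 3). This holds even if the marginal is promised to have a density within a constant factor of the Gaussian one. The same rate governs validity on the cells of any sufficiently fine partition (Corollary 1).
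- **No gain for simultaneous guarantees.** If all commitments must be correct at once, the rate $\min\{1,d^{3/2}/m\}$ of the unanimity rule cannot be improved, even with full knowledge of the marginal (Theorem 4).

In terms of sample sizes, a small abstention rate $\epsilon$ is attainable exactly when $m\gtrsim d/\epsilon$ and $m(m+u)\gtrsim d^3/\epsilon^2$, again up to logarithms. A supervised learner needs $d^{3/2}/\epsilon$ labels. With $d^2/\epsilon$ unlabelled examples, $d/\epsilon$ labels suffice, which is the number needed just to classify with error $\epsilon$.

## 2 RELATED WORK

**Selective classification.** The unanimity rule goes back to Rivest and Sloan [1988] and was analysed by El-Yaniv and Wiener [2010]. Its abstention rate is tied to the disagreement coefficient [Gelbhart and El-Yaniv, 2019]. In our setting that coefficient is of order $\sqrt d$ [Hanneke, 2007], which gives the known rate $\tilde O(d^{3/2}/m)$. Zhang and Chaudhuri [2014] use unlabelled data to abstain less, but they control the error averaged over the domain. We improve on unanimity while keeping a guarantee at every point.

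**The value of unlabelled data.** Ben-David et al. [2008] asked whether knowing the marginal reduces the label complexity of classification. For some classes it does [Golovnev et al., 2019]. For halfspaces under a spherically symmetric marginal it does not. Error of order $d/m$ is unavoidable when the marginal is known [Long, 1995], and is achievable when it is not [Haussler et al., 1994].

The closest analogue of our separation that we know of is in sparse linear regression. There, knowing the design covariance can shorten confidence intervals for a coefficient [Cai and Guo, 2017, Javanmard and Montanari, 2018]. Our problem involves neither sparsity nor label noise, and we determine the whole trade-off between the two sample sizes.

**Checking distributional assumptions.** Asking for soundness under all marginals and good performance under a reference marginal is the approach of testable learning [Rubinfeld and Vasilyan, 2023]. Dughmi and Pour [2026] study sound certificates of a learner's error that are computed from unlabelled data. Both works concern overall error, whereas we certify individual predictions.

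**Techniques.** Our upper bound uses the exponential mechanism of McSherry and Talwar [2007] and Hoeffding's [1963] treatment of U-statistics. Our lower bound matches moments along a hidden direction, an idea that Diakonikolas et al. [2017] use against statistical query algorithms. We use it inside a thin band around the decision boundary, and against all learners.

## 3 SETUP

Let $\mathcal H$ be a class of functions from a domain $X$ to $\{-1,+1\}$. A *label coverage hypothesis* $c$ assigns to each $x$ one of the sets $\{-1\}$, $\{+1\}$ and $\{-1,+1\}$. It *commits* in the first two cases and *abstains* in the third.

A learner receives $N=m+u$ independent points from a marginal $D$. The first $m$ are labelled by an unknown $h\in\mathcal H$. The learner may be randomized, and it outputs a coverage hypothesis $c$. We make the usual measurability assumptions.

**Definition 1 (Point-wise validity).** A learner is *$\delta$-valid for $D$* if $\Pr[h(x)\notin c(x)]\le\delta$ for every $h\in\mathcal H$ and every $x\in X$. The probability is over the sample and the learner's randomness.

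**Definition 2 (Region-conditional validity).** Let $P$ be a distribution over labelled examples, and let $B\subseteq X$ have positive mass. A learner is *$(\alpha,\delta)$-valid on $B$ for $P$* if, with probability at least $1-\delta$ over samples from $P$,
$$P[Y\notin c(X)\mid X\in B]\le\alpha .$$

Point-wise validity gives a guarantee on each region. It also tolerates a small approximation error, which is the assumption behind decisiveness.

**Observation 1.** Suppose a learner is $\alpha\delta$-valid for the marginal $P_X$, and some $h\in\mathcal H$ has error at most $\eta$ under $P$. Then, on every region $B$ of positive mass, the learner is $(\alpha+\eta/P_X(B),\ \delta+m\eta)$-valid for $P$.

Except in Section 4.1, we now take $X=\mathbb R^d$ and $\mathcal H=\{h_w:w\neq0\}$, where $h_w(x)=+1$ if and only if $w\cdot x\ge0$. Let $\gamma$ be the standard Gaussian distribution.

**Definition 3 (Abstention rate).** For a learner $\mathcal A$, let
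$$\operatorname{abst}(\mathcal A)=\sup_w\ \mathbb E\,\gamma\{x:c(x)=\{-1,+1\}\},$$
where the sample is drawn from $\gamma$ and labelled by $h_w$.

We write $\sigma$ for the uniform distribution on the unit sphere and $\angle$ for angles. The letter $C$ denotes a positive universal constant that may change between occurrences. Constants with subscripts are universal and fixed.

## 4 COVERAGE SETS FROM UNLABELLED DATA

### 4.1 AUDITING A LEARNER

The labelled points are a random subset of the pool of all $N$ points. For each candidate $h$, we can therefore simulate a supervised learner on the pool and see how often it would be wrong at $x$. This requires no further labels.

> **Algorithm 1: Audited coverage sets**
>
> **Input:** a base learner $\mathcal A_0$ for $m$ labelled examples, a labelled sample $S_l$, an unlabelled sample $S_u$, and a test point $x$.
>
> 1. Pool the $N$ points of $S_l$ and $S_u$.
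> 2. For $h\in\mathcal H$, consider running $\mathcal A_0$ on $m$ pool points drawn without replacement and labelled by $h$. Let $U_h(x)$ be the probability that the resulting set at $x$ misses $h(x)$.
> 3. If $\sup_hU_h(x)\le1/8$, return $\mathcal A_0(S_l)(x)$. Otherwise abstain.

The audited learner is always valid. The next theorem also gives a condition under which the audit rarely objects. For a tuple $S$ of $m$ points, let $G^j_{h,x}(S)$ be the largest probability that $\mathcal A_0$ misses $h(x)$ at $x$, over all labellings of $S$ that differ from $h$ in at most $j$ places.

**Theorem 1.** Let $\mathcal H$ have VC dimension $d\ge1$, and let $m\ge2$.

1. Algorithm 1 is $1/8$-valid for every marginal.
2. There are constants $C_1,C_2$ with the following property. Let $j=\lfloor C_1dm\ln N/N\rfloor$. Suppose that a marginal $D$ and a point $x$ satisfy
$$\mathbb E_{S\sim D^m}\,G^j_{h,x}(S)\le e^{-C_2(j+1)}\qquad\text{for all }h\in\mathcal H .$$
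Then, under $D$, the test in step 3 passes with probability at least $1-1/m$.

If $N>C_1dm\ln N$, then $j=0$. In that case any learner that is $e^{-C_2}$-valid for one marginal can be made $1/8$-valid for all marginals. Its abstention probability under the original marginal increases by at most $1/m$.

### 4.2 HALFSPACES

**Theorem 2.** Let $m\ge d\ge4$, $u\ge0$ and $0<\delta\le1/4$. There is a learner $\mathcal A$ for homogeneous halfspaces that is $\delta$-valid for every marginal and satisfies
$$\operatorname{abst}(\mathcal A)\le C\ln\frac1\delta\left(\frac dm+\frac{d^{3/2}\ln^{3/2}m}{\sqrt{m(m+u)}}\right).$$

We outline the argument and defer all proofs to the appendix. From $m$ labels we can estimate $w$ to within an angle of about $d/m$. The unanimity rule guards against this entire error pointing towards the test point. Under $\gamma$, however, the error points in a random direction, so its component towards a fixed test point is $\sqrt d$ times smaller.

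Our base learner guards only against this smaller component, multiplied by a safety factor of about $\sqrt{1+dm/N}$. An asymmetric marginal could bias the error and make this rule invalid. The audit protects against that possibility.

## 5 LIMITS ON THE USE OF UNLABELLED DATA

### 5.1 POINT-WISE VALIDITY

**Theorem 3.** Let $m\ge d\ge4$ and $u\ge0$. Let $\mathcal A$ be a learner for homogeneous halfspaces. Suppose it is $1/4$-valid for every marginal whose density with respect to $\gamma$ is everywhere within $\frac12\sqrt{m/(m+u)}$ of $1$. Then
$$\operatorname{abst}(\mathcal A)\ge\frac1C\min\left\{1,\ \frac dm+\frac{d^{3/2}}{\sqrt{m(m+u)}\,\ln^{5/2}m}\right\}.$$

Comparing just two halfspaces under $\gamma$ gives only a bound of order $\sqrt d/m$. We obtain the second term of Theorem 3 in three steps.

1. **Flipping the test point.** We tilt the halfspace until the label of the test point changes. This relabels a wedge, which may contain many sample points.
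2. **Concealing the wedge.** We slightly reweight the marginal in a band of width about $d/m$ around the boundary. This restores the low-order moments of each class across the band.
3. **Showing that the change is undetectable.** The data cannot locate the boundary to within the width of the band. Averaging over the remaining uncertainty almost erases a perturbation whose low-order moments vanish.

### 5.2 REGION-CONDITIONAL VALIDITY

The lower bound does not depend on asking for validity at points of probability zero.

**Corollary 1.** Fix $\alpha\in(0,1)$ and $\delta\in(0,1/8]$, and let $m\ge d\ge4$. Let $\mathcal B$ be a partition of $\mathbb R^d$ into regions with $0<\gamma(B)\le1/(12N)$. Consider learners that are $(\alpha,\delta)$-valid on each $B\in\mathcal B$, for every distribution that is labelled by a homogeneous halfspace and gives $B$ positive mass. Up to factors polylogarithmic in $m$, their optimal abstention rate is
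$$\min\{1,\ d/m+d^{3/2}/\sqrt{m(m+u)}\}.$$

### 5.3 SIMULTANEOUS VALIDITY

Definition 1 fixes the point before the sample is drawn. The benefit of unlabelled data depends on this order.

**Theorem 4.** Let $m\ge d\ge4$ and $u\ge0$. Suppose that under $\gamma$, for every $w$, a learner $\mathcal A$ satisfies
$$\Pr[h_w(x)\in c(x)\text{ for all }x]\ge3/4 .$$
Then $\operatorname{abst}(\mathcal A)\ge\frac1C\min\{1,d^{3/2}/m\}$.

## 6 DISCUSSION

Theorem 4 applies to the unanimity rule. Together with Theorems 2 and 3, it settles the status of that rule in our setting, up to logarithms. Without unlabelled data the rule is optimal, even among learners that may be wrong at each point a quarter of the time. With about $dm$ unlabelled examples it uses $\sqrt d$ times more labels than necessary. Further unlabelled examples bring no further gain.

We leave open the exact logarithmic factors, and whether the trade-off can be attained in polynomial time. Observation 1 covers approximation error well below $1/m$. We have not determined the rate for larger amounts of noise.

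## REFERENCES

N. Ananthakrishnan, S. Ben-David, T. Lechner and R. Urner. Identifying regions of trusted predictions. *UAI*, 2021.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

S. Ben-David, T. Lu and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. *COLT*, 2008.

S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 2017.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

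S. Dughmi and A. F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

F. Gao, D. Hug and R. Schneider. Intrinsic volumes and polar sets in spherical space. *Mathematicae Notae*, 2003.

R. Gelbhart and R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. *JMLR*, 2019.

A. Golovnev, D. Pál and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.

S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

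W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

A. Javanmard and A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *Annals of Statistics*, 2018.

P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 1995.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. *NeurIPS*, 2014.

## A PROOFS

### A.1 USEFUL LEMMAS

The first two lemmas collect standard facts. We write $\operatorname{cap}(r)$ for the $\sigma$-measure of a spherical cap of angular radius $r$.

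**Lemma 1 (The sphere; see, e.g., Ball [1997]).** Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$, where $n\ge3$. Let $v$ be a unit vector and let $t>0$.

- (a) $\frac1C\min\{1,t\sqrt n\}\le\Pr[|\theta\cdot v|\le t]\le t\sqrt n$.
- (b) $\Pr[|\theta\cdot v|>t]\le2e^{-nt^2/2}$.
- (c) $\Pr[\sin\angle(\theta,v)\le t]\le t^{n-1}$.
- (d) $\operatorname{cap}(ir)\le i^{n-1}\operatorname{cap}(r)$ for every integer $i\ge1$.
- (e) Suppose $\sigma(W)\ge\operatorname{cap}(r)$, with $0<r<\pi/2$. Then the directions at angle at least $\pi/2$ from every point of $W$ have measure at most $\operatorname{cap}(\pi/2-r)$.

Part (c) holds because the squared sine has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$. Part (d) follows from $|\sin it|\le i|\sin t|$. Part (e) is a case of the spherical isoperimetric inequality; see Gao et al. [2003] for its formulation in terms of polar sets.

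**Lemma 2 (VC classes).** Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$, and let $D$ be a marginal.

- (a) (Sauer's lemma.) The class induces at most $(em/d)^d$ labellings of $m\ge d$ points.
- (b) [Haussler, 1995] For $\epsilon\le1$, every subclass has an $\epsilon$-cover under the distance $D(h\ne h')$ that consists of at most $(C/\epsilon)^d$ of its own members.
- (c) [Boucheron et al., 2005, Theorem 5.1, applied to disagreement sets] Draw $N\ge2$ independent points from $D$. With probability at least $1-1/(2N)$, every pair $h,h'\in\mathcal H$ disagrees on at most $2N\,D(h\ne h')+Cd\ln N$ of them.
- (d) [Cover, 1965] For $m\ge d\ge2$, any $m$ hyperplanes through the origin cut $\mathbb R^d$ into at most $\Pi=2(em/(d-1))^{d-1}$ open cells.

In the next two lemmas, $\xi$ is a standard normal variable and $\varphi$ is its density.

**Lemma 3 (Smoothing).** Let $f:\mathbb R\to[-1,1]$ vanish outside $[-L,L]$. Let $k\ge1$, and suppose $\mathbb E[f(\xi)\xi^i]=0$ for $0\le i<k$. Let $(\xi,\xi')$ be jointly Gaussian with standard marginals and correlation $\cos\psi$, where $0<\psi<\pi$. Then
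$$|\mathbb E f(\xi)f(\xi')|\le\frac L{\sqrt{k!}}\left(\frac L{\sin\psi}\right)^{k+1}.$$

*Proof.* Let
$$F(s)=\mathbb E[f(\xi')\mid\xi=s]=\frac1{\sin\psi}\int f(t)\,\varphi\!\left(\frac{t-s\cos\psi}{\sin\psi}\right)dt .$$
Fourier inversion gives $|\varphi^{(k)}|\le\mathbb E|\xi|^k/\sqrt{2\pi}\le\sqrt{k!/(2\pi)}$. Hence $|F^{(k)}|\le L\sqrt{k!}/\sin^{k+1}\psi$.

By the moment condition, subtracting from $F$ its Taylor polynomial of degree $k-1$ at zero does not change $\mathbb E f(\xi)F(\xi)$. On $[-L,L]$, the remainder is at most $L^k\sup|F^{(k)}|/k!$. Finally, $\mathbb E|f(\xi)|\le L$. ∎

**Lemma 4 (Matching moments from one side).** Let $0<L\le1$, $k\ge1$ and $0<b\le L/(24k^2)$. Let $J:\mathbb R\to[-1,1]$ vanish outside $[-b,b]$. There is a function $r$, vanishing outside $(b,L]$, such that $|r|\le12k^2b/L$ and
$$\mathbb E[r(\xi)\xi^i]=\mathbb E[J(\xi)\xi^i]\qquad\text{for }0\le i<k.$$
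It is obtained from $J$ by a linear integral operator. By reflection, the same holds with $[-L,-b)$ in place of $(b,L]$.

*Proof.* Let $s\mapsto\tilde s$ be the increasing affine map that sends $[b,L]$ to $[-1,1]$. With $P_i$ the Legendre polynomials, set
$$K(s,t)=\sum_{i<k}\frac{2i+1}{L-b}P_i(\tilde s)P_i(\tilde t).$$
By orthogonality, $\int_b^LK(s,t)q(s)\,ds=q(t)$ for every real $t$ and every polynomial $q$ of degree below $k$. Therefore
$$r(s)=\frac{\mathbf 1[b<s\le L]}{\varphi(s)}\int_{-b}^bK(s,t)J(t)\varphi(t)\,dt$$
has the required moments.

To bound $r$, recall that $|P_i|\le1$ on $[-1,1]$, and that $|P_i(\pm\cosh y)|\le e^{iy}$ for $y\ge0$. For $|t|\le b$,
$$|\tilde t|\le1+\frac{4b}{L-b}\le1+\frac1{2k^2}\le\cosh\frac1k .$$
Thus $|K(s,t)|\le ek^2/(L-b)$ in the integral. Also $\varphi(t)/\varphi(s)\le e^{1/2}$ there. It follows that $|r|\le2e^{3/2}k^2b/(L-b)\le12k^2b/L$. ∎

Given any labelled sample, let $\operatorname{err}(\theta)$ be the number of mistakes that $h_\theta$ makes on it. The *Gibbs estimate* $\hat w$ is a random unit vector whose density with respect to $\sigma$ is proportional to $e^{-\operatorname{err}(\theta)}$.

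**Lemma 5 (The Gibbs estimate).** Let $m\ge d\ge4$.

- (a) Changing $j$ labels changes the probability of any event about $\hat w$ by a factor of at most $e^{2j}$.
- (b) Let the sample be drawn from $\gamma$ and labelled by $h_w$, with $\|w\|=1$. Write $\hat w=w\cos\psi+\zeta\sin\psi$, where $\psi\in[0,\pi]$ and $\zeta$ is a unit vector in $w^\perp$. Then $\zeta$ is uniform and independent of $\psi$. Moreover, for a constant $C_3\ge1$ and all $\lambda\ge0$,
$$\Pr[\psi>C_3(d+\lambda)/m]\le e^{-\lambda}.$$

*Proof.* For (a), the weights and their normalizing constant each change by a factor of at most $e^j$. The claim about $\zeta$ holds because the law of $\hat w$ is invariant under rotations that fix $w$.

For the tail bound, let $r=d/m$ and $Z=\int e^{-\operatorname{err}}d\sigma$. Let $Z_s$ be the same integral restricted to $\angle(\theta,w)>sr$. Recall that $h_\theta$ errs on a Gaussian point with probability $\angle(\theta,w)/\pi$.

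The average of $\operatorname{err}$ over the cap of radius $r$ around $w$ is a sum of $m$ independent $[0,1]$-valued variables, each of mean at most $r/\pi$. Jensen's inequality over this cap gives
$$\mathbb E[1/Z]\le\frac{e^{(e-1)d/\pi}}{\operatorname{cap}(r)}\le\frac{e^d}{\operatorname{cap}(r)} .$$

Since $(1-1/e)/\pi>1/5$, we have $\mathbb Ee^{-\operatorname{err}(\theta)}\le e^{-m\angle(\theta,w)/5}$. Lemma 1(d) then shows that, for $s$ above a universal constant $s_0\ge20$,
$$\mathbb EZ_s\le\operatorname{cap}(r)\sum_{i\ge\lfloor s\rfloor}(i+1)^de^{-id/5}\le\operatorname{cap}(r)\,e^{-sd/10}.$$
Using $Z_s/Z\le1$ and the Cauchy–Schwarz inequality,
$$\Pr[\psi>sr]=\mathbb E[Z_s/Z]\le\mathbb E\sqrt{Z_s/Z}\le\sqrt{\mathbb EZ_s\cdot\mathbb E[1/Z]}\le e^{-sd/40}.$$
Take $s=s_0+40\lambda/d$. ∎

### A.2 COVERAGE SETS FROM UNLABELLED DATA

**Proof of Observation 1.** Relabel the labelled sample by $h$. With probability at least $1-m\eta$, this changes nothing. For the relabelled sample, Fubini's theorem gives
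$$\mathbb E\,P_X[h(X)\notin c(X)\mid X\in B]\le\alpha\delta .$$
By Markov's inequality, this conditional probability is at most $\alpha$ with probability at least $1-\delta$. If $Y\notin c(X)$, then either $h(X)\notin c(X)$ or $Y\ne h(X)$. The second event has conditional probability at most $\eta/P_X(B)$. ∎

**Proof of Theorem 1.** *Part 1.* Fix the marginal, the target $h$ and the point $x$. The event that the test passes is a symmetric function of the pool. By exchangeability, the probability of a wrong commitment equals
$$\mathbb E\big[\mathbf 1[\text{the test passes}]\,U_h(x)\big]\le1/8 .$$

*Part 2.* Split $\mathcal H$ into two subclasses according to the label at $x$, and take a $1/(100m)$-cover of each under $D$. By Lemma 2(b), the union $\mathcal N$ of the two covers has size at most $N^{Cd}$. It does not depend on the pool. For $h'\in\mathcal N$, let $\bar U_{h'}$ be the average of $G^j_{h',x}$ over all ordered $m$-tuples of distinct pool positions.

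Suppose the event of Lemma 2(c) holds. Let $h\in\mathcal H$, and let $h'$ be its representative in the cover, so that $h'(x)=h(x)$. On a random $m$-tuple from the pool, the expected number of disagreements between $h$ and $h'$ is at most $1/50+Cdm\ln N/N$. Choose $C_1$ to be at least $1$ and at least $32$ times this $C$. By Markov's inequality, there are more than $j$ disagreements with probability at most $1/50+1/32\le1/16$. Consequently,
$$\sup_hU_h(x)\le\frac1{16}+\max_{h'\in\mathcal N}\bar U_{h'} .$$

Let $\beta=e^{-C_2(j+1)}$ and $q=\lfloor N/m\rfloor$. For each permutation of the pool, take the mean of $G^j_{h',x}$ over $q$ disjoint consecutive blocks of size $m$. The average of these means over all permutations is $\bar U_{h'}$. Jensen's inequality and the bound $\beta^{-t}\le1+t/\beta$ for $t\in[0,1]$ give
$$\mathbb E\,\beta^{-q\bar U_{h'}}\le\big(\mathbb E\,\beta^{-G^j_{h',x}}\big)^q\le2^q .$$
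Hence, for $C_2\ge32$,
$$\Pr[\bar U_{h'}>1/16]\le(2\beta^{1/16})^q\le e^{-C_2q(j+1)/32}.$$

We have $q(j+1)\ge\frac12C_1d\ln N$. For $C_2$ large enough, a union bound over $\mathcal N$ therefore has total probability at most $1/(2N)$. Adding the failure probability of Lemma 2(c), the test fails with probability at most $1/N\le1/m$. ∎

**Proof of Theorem 2.** We first construct a learner that is $1/8$-valid for every marginal. Under $\gamma$, with an independent test point $X\sim\gamma$, it will satisfy
$$\Pr[c(X)\ne\{h_w(X)\}]\le C\left(\frac dm+\frac{d^{3/2}\ln^{3/2}m}{\sqrt{mN}}\right).\tag{1}$$
We may assume $N\le m^3$. At $N=m^3$ the second term is already $O(d/m)$, so further examples can be discarded.

Let $j$ be as in Theorem 1, and set
$$\lambda=(C_2+4)(j+1),\qquad R=\frac{C_3(d+\lambda)}m,\qquad\rho=R\sqrt{\frac{2\lambda}{d-1}} .$$
If $j=0$, then $\lambda$ is a constant. Otherwise $\lambda\le Cd(m/N)\ln m$. In both cases, $R\sqrt\lambda$ is bounded by the right side of (1). We may therefore assume $R\le\pi/2$, since otherwise always abstaining satisfies (1).

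The base learner draws the Gibbs estimate $\hat w$. It commits to $h_{\hat w}(x)$ if $|\hat w\cdot x|>\rho\|x\|$, and abstains otherwise.

Fix a unit vector $w$ and a point $x\ne0$, and let $v=x/\|x\|$. Suppose that $\psi\le R$ and that the base learner commits wrongly at $x$. In the identity
$$\hat w\cdot v=(w\cdot v)\cos\psi+(\zeta\cdot v)\sin\psi,$$
the first term on the right is then zero or opposite in sign to the left side. Thus $|\zeta\cdot v|>\rho/R$. By Lemmas 5(b) and 1(b), a wrong commitment has probability at most $3e^{-\lambda}$ under $\gamma$. Lemma 5(a) now gives
$$\mathbb E\,G^j_{h_w,x}\le3e^{2j-\lambda}\le e^{-C_2(j+1)},$$
so Theorem 1 applies.

The audited learner fails to output $\{h_w(X)\}$ only in one of three cases: the audit fails, the base learner abstains, or $h_{\hat w}(X)\ne h_w(X)$. By Theorem 1, Lemma 1(a) and Lemma 5(b), these have total probability at most
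$$\frac1m+\rho\sqrt d+\frac{\mathbb E\psi}\pi\le CR\sqrt\lambda .$$
This proves (1).

For general $\delta$, let $\ell=\lceil4\ln(1/\delta)\rceil$. If $\lfloor m/\ell\rfloor<d$, always abstaining satisfies the theorem. Otherwise, run $\ell$ independent copies of the learner on disjoint samples, each with $\lfloor m/\ell\rfloor$ labelled and $\lfloor u/\ell\rfloor$ unlabelled examples. Commit to a label when more than half of the copies commit to it.

By Hoeffding's inequality, a wrong commitment has probability at most $e^{-2\ell(3/8)^2}\le\delta$ under every marginal. Abstention requires at least half of the copies to fail to output the correct singleton. By Markov's inequality, its probability is at most twice the bound (1) for one copy. Each copy has at least $m/(2\ell)$ labelled examples and at least $N/(2\ell)$ examples in total. The theorem follows. ∎

### A.3 LIMITS ON THE USE OF UNLABELLED DATA

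**Proof of Theorem 3.** We prove the two terms separately. In both parts we bound the abstention rate averaged over $w\sim\sigma$. Inner products and norms of functions are taken with respect to $\gamma$.

**Part I: the term $d/m$.** This part uses validity only for $\gamma$.

Let $Z$ consist of the sample and all auxiliary randomness, including the randomness used to draw a Gibbs estimate $\hat w$. Given $Z$, let $w'$ be a fresh draw from the conditional law of $w$.

We can write $w'$ as a function of the points, the labels and independent random seeds. The points and seeds are independent of $w$. Once they are fixed, Lemma 2(d) leaves at most $\Pi$ possible values of $w'$, apart from a null event. Lemma 1(c) therefore gives
$$\Pr[\sin\angle(w,w')\le s]\le\Pi s^{d-1}=2\left(\frac{ems}{d-1}\right)^{d-1}.$$
Since $d-1\ge3$, integrating this bound yields $\mathbb E[\sin^{-2}\angle(w,w')]\le C(m/d)^2$.

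For $0<t\le d/m$, define
$$f_w(x)=h_w(x)\,\mathbf 1[|w\cdot x|\le t].$$
The band $\{|w\cdot x|\le t\}$ has Gaussian mass $p\ge t/2$. Lemma 3 with $k=1$ gives
$$\mathbb E\big\|\mathbb E[f_w\mid Z]\big\|_2^2=\mathbb E\langle f_w,f_{w'}\rangle\le Ct^3(m/d)^2.\tag{2}$$

Let $F(x)$ be the label to which $\mathcal A$ commits at $x$, with $F(x)=0$ when it abstains. Validity at each point of the band implies
$$\mathbb E\langle F,f_w\rangle\ge p-2\cdot\frac p4-\operatorname{abst}(\mathcal A).\tag{3}$$

For an upper bound, let $R=C_3(d+5)/m\ge t$ and $E=\{x:|\hat w\cdot x|\le4R\}$. The set $E$ is determined by $Z$, and $\gamma(E)\le4R$. By (2) and Cauchy–Schwarz,
$$\mathbb E\langle F\mathbf 1_E,f_w\rangle\le Ct\sqrt{tm/d}.$$

We next bound the contribution from outside $E$, using the notation of Lemma 5. If $\psi\le R$, then a point of the band that lies outside $E$ has $|\zeta\cdot x|>3$. Under $\gamma$, the variable $\zeta\cdot x$ is independent of $w\cdot x$. Hence the contribution is at most
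$$p\,\big(e^{-5}+\Pr[|\xi|>3]\big)\le p/100 .$$

Combining these bounds with (3),
$$\operatorname{abst}(\mathcal A)\ge t\left(0.24-C\sqrt{tm/d}\right).$$
Taking $t$ to be a small constant multiple of $d/m$ proves $\operatorname{abst}(\mathcal A)\ge d/(Cm)$.

**Part II: the second term.** If $N>md$ or $m>e^d$, the second term is at most $d/m$, and Part I suffices. We therefore assume $N\le md\le m^2$ and $m\le e^d$.

Let $n=d-1$. For a small constant $\epsilon_0\le1$ and a large constant $C_4$, set
$$L=\frac{\epsilon_0n}m,\qquad k=\lceil C_4\ln m\rceil,\qquad T=\sqrt{C_4\ln m},$$
$$a=\sqrt{\frac mN},\qquad b=\frac{aL}{24k^2},\qquad\tau_0=\frac bT .$$

Fix a unit vector $v$ and a number $\tau\in(0,\tau_0]$. Let $z$ be uniform on the unit sphere of $v^\perp$. Let $P_z$ have marginal $\gamma$ and labels $h_{z+\tau v}$. We construct a distribution $Q_z$ with labels $h_{z-\tau v}$ whose samples look almost the same when $z$ is unknown. We follow the three steps of the outline in Section 5.1.

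*1. Flipping the test point.* For a point $x$, write $\xi=z\cdot x$ and $g=v\cdot x$. Under $\gamma$, these are independent standard normal variables. Define
$$J(\xi,g)=\big(\mathbf 1[\xi+\tau g\ge0]-\mathbf 1[\xi-\tau g\ge0]\big)\,\mathbf 1[|g|\le T].$$
This is the signed indicator of the wedge between the two halfspaces, truncated in $g$. It vanishes for $|\xi|>b$.

*2. Concealing the wedge.* For each $g$, apply Lemma 4 to $J(\cdot,g)$. This gives $r^+(\cdot,g)$ supported on $(b,L]$ and $r^-(\cdot,g)$ supported on $[-L,-b)$. Both are bounded in absolute value by $a/2$, and both vanish when $|g|>T$. Put
$$f^+=r^+-J,\qquad f^-=J-r^- .$$
For every $g$, both functions satisfy the hypotheses of Lemma 3. Write $f_z^\pm(x)=f^\pm(z\cdot x,v\cdot x)$.

Let $\tilde Q_z$ be the labelled distribution whose densities with respect to $\gamma$, for the labels $+1$ and $-1$ respectively, are
$$\mathbf 1[\xi+\tau g\ge0]+f^+\qquad\text{and}\qquad\mathbf 1[\xi+\tau g<0]+f^- .$$
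For $|g|>T$, these are the densities of $P_z$. For $|g|\le T$, they equal
$$\mathbf 1[\xi-\tau g\ge0]\,(1+r^+)\qquad\text{and}\qquad\mathbf 1[\xi-\tau g<0]\,(1-r^-).$$
They are therefore nonnegative. Their sum is $1+r^+-r^-$, which integrates to one because $r^+$ and $r^-$ have the same zeroth moment.

The marginal density is within $a/2$ of $1$, and it equals $1$ when $|\xi|>L$. Its second moment under $\gamma$ is thus at most $1+a^2L$.

Let $Q_z$ have this marginal and labels $h_{z-\tau v}$ everywhere. The validity assumption of the theorem applies to $Q_z$. The distributions $Q_z$ and $\tilde Q_z$ differ only in the labels of points with $|g|>T$. For large $C_4$, their sample laws are therefore within total variation distance $2me^{-T^2/2}\le1/100$.

*3. Showing that the change is undetectable.* We compare the sample laws under $P_z$ and $\tilde Q_z$, both averaged over $z$. To do so, we switch the $N$ examples from $P_z$ to $\tilde Q_z$ one at a time.

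Consider one switch, and let $Z$ denote the other $N-1$ examples. Given $Z$, let $z'$ be a fresh draw from the conditional law of $z$. The total variation distance caused by the switch is at most
$$\frac12\sum_\pm\mathbb E\big\|\mathbb E[f^\pm_z\mid Z]\big\|_1\le\max_\pm\sqrt{\mathbb E\langle f^\pm_z,f^\pm_{z'}\rangle}.\tag{4}$$
Indeed, the left side is the exact distance for a labelled example, and dropping the label cannot increase the distance.

Under $\gamma$, the pair $(z\cdot x,z'\cdot x)$ is independent of $g$. We apply Lemma 3 for each $g$ when $\sin\angle(z,z')\ge L$, and use $|f^\pm|\le1$ otherwise. This gives
$$\mathbb E\langle f^\pm_z,f^\pm_{z'}\rangle\le\frac1{\sqrt{k!}}+\Pr[\sin\angle(z,z')<L].\tag{5}$$

It remains to bound the last probability. Write $z'$ as a function of the points in $Z$, their labels and an independent seed. Each label is determined by whether $z\cdot x_i\pm\tau\,v\cdot x_i\ge0$. The choice of sign depends only on the position $i$ and on $v\cdot x_i$, and not on $z$. Thresholds of an affine space of functions of dimension at most $n$ have VC dimension at most $n$. By Lemma 2(a), the points and the seed therefore determine a list of at most $(em/n)^n$ possible values of $z'$.

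Let $\mathcal E$ be the event that $\sin\angle(z,z'')<L$ for some $z''$ in this list. If the points were Gaussian and independent of $z$, Lemma 1(c) would bound the probability of $\mathcal E$ by $(em/n)^nL^{n-1}$.

With respect to that product law, the actual law of $z$, the points and the seed has a density whose second moment is at most
$$(1+a^2L)^N\le e^{mL}\le e^n .$$
By Cauchy–Schwarz,
$$\Pr[\sin\angle(z,z')<L]^2\le e^n\left(\frac{em}n\right)^nL^{n-1}=\frac{e^2m}n\,(e^2\epsilon_0)^{n-1}.$$

We have $n-1\ge d/2$ and $4\le m\le e^d$. We can therefore choose universal $\epsilon_0$ and $C_4$ so that (5) is at most $10^{-4}m^{-4}$. Summing (4) over the $N\le m^2$ switches then gives at most $1/100$. Together with step 2, this shows that the averaged sample laws under $P_z$ and $Q_z$ are within total variation distance $1/50$.

*Conclusion.* Let $x$ be a positive multiple of $v$. Its label is $+1$ under every $P_z$ and $-1$ under every $Q_z$. Consider samples from $P_z$, with $z$ uniform.

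Validity for $P_z$ gives $\Pr[c(x)=\{-1\}]\le1/4$. Validity for $Q_z$ gives $\Pr[c(x)=\{+1\}]\le1/4+1/50$. So the learner abstains at $x$ with probability at least $0.48$.

Now draw $w\sim\sigma$ and $x\sim\gamma$ independently, and let $v=x/\|x\|$. Condition on $x$ and on a value of $w\cdot v$ in $(0,\tau_0/2]$. Then $w$ is a positive multiple of $z+\tau v$, with $z$ uniform and with a fixed $\tau\in(0,\tau_0]$. By Lemma 1(a),
$$\operatorname{abst}(\mathcal A)\ge0.48\,\Pr[0<w\cdot v\le\tau_0/2]\ge\frac1C\min\{1,\tau_0\sqrt d\}.$$
Finally,
$$\tau_0\sqrt d\ge\frac{d^{3/2}}{C\sqrt{mN}\,\ln^{5/2}m}.$$
Together with Part I, this proves the theorem. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 2 with failure probability $\alpha\delta$, and from Observation 1 with $\eta=0$.

For the lower bound, let $D$ have a density in $[1/2,3/2]$ with respect to $\gamma$. Fix a halfspace and a point $x$, and let $B$ be the region containing $x$. Obtain $D'$ from $D$ by moving all the mass of $B$ to $x$.

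Under $D'$, a wrong commitment at $x$ gives conditional error $1>\alpha$ on $B$. It therefore has probability at most $1/8$. The sample laws under $D$ and $D'$ are within total variation distance $N\,D(B)\le1/8$. Hence the learner is $1/4$-valid for $D$, and Theorem 3 applies. ∎

**Proof of Theorem 4.** Draw $w\sim\sigma$. Let $W$ be the set of unit vectors $\theta$ such that $h_\theta(x)\in c(x)$ for all $x$. By assumption, $\Pr[w\in W]\ge3/4$.

Fix the sample points and the learner's randomness, both of which are independent of $w$. By Lemma 2(d), there are then at most $\Pi$ possibilities for $W$, apart from a null event. With $r=(d-1)/(2em)$, Lemma 1(c) gives
$$\Pr[w\in W\text{ and }\sigma(W)<\operatorname{cap}(r)]\le\Pi\,r^{d-1}=2^{2-d}\le1/4 .$$
Thus $\sigma(W)\ge\operatorname{cap}(r)$ with probability at least $1/2$.

A nonzero point at which the learner commits to $-1$ is at angle at least $\pi/2$ from every point of $W$. A nonzero point at which it commits to $+1$ is at angle at least $\pi/2$ from every point of $-W$. Whenever $\sigma(W)\ge\operatorname{cap}(r)$, Lemma 1(e) and (a) therefore bound the Gaussian mass of the abstention region from below by
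$$1-2\operatorname{cap}(\pi/2-r)=\sigma\{\theta:|\theta_1|\le\sin r\}\ge\frac1C\min\{1,d^{3/2}/m\}.$$
Taking expectations completes the proof. ∎
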